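# Out of Phase: The Exact Power of Multiple Grids for Block Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent low-bit formats let each block of values choose among $k$ scalar grids. We study how much this choice can gain and which grids should be offered, for absmax-scaled blocks of $n+1$ values and grids of $N+1$ levels.

1. At high resolution, two grids that interleave by half a step beat the best single grid on **every** source with a density and finite variance. The guaranteed error reduction is $17.9\%$ at block size 16. This constant is exact: on uniform data, no pair does better at any bit width.
2. For smooth bounded sources, we find the sharp leading constant of the gain for every fixed $k$, and a family that attains it.
3. For the same sources, the relative gain has order
$$\min\Big\{1,\ \sqrt{\tfrac{\log k}{n}},\ \big(\tfrac Nn\big)^{2/3},\ \tfrac{N^2}{n}\Big\}$$
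uniformly over all $n$, all $k\ge2$ and all large $N$. This includes the case where every block has its own $k$-means table.

On these sources, specializing grids to classes of blocks, such as spiky and flat ones, is a lower-order effect at high resolution.

## 1 Introduction

Microscaled formats divide a tensor into small blocks, scale each block, and round its entries to a grid. A spare bit in the scale can select between two grids. Egiazarian et al. [1] call this the *power-of-two-grids* (PO2) problem and show that it improves quantized language models.

Their theory has two parts. For bounded i.i.d. data, they prove that the gain tends to zero as the block grows, without a rate. For small blocks, they attribute the gain to heterogeneity: one grid serves spiky blocks and the other serves flat ones. Neither part determines the size of the gain, and they leave the choice of pair unresolved.

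We show that the leading effect needs no heterogeneity. Two equally good grids can have negatively correlated squared rounding errors. Their block losses then differ by a relative amount of order $n^{-1/2}$, and the encoder keeps the smaller one. The design problem is to put the grids out of phase without making either of them worse.

**Contributions.**

1. **The worst-case power of two grids is determined exactly**, for every block size (Theorem 1). The guarantee covers Gaussian, Student-$t$ and dependent data. The matching converse holds at every finite bit width.
2. **The best $k$ grids are identified to leading order** for smooth bounded sources (Theorem 2). They use equally spaced phases, permuted along the quantization range.
3. **A single scaling law covers every regime** for these sources (Theorem 3). The two-grid gain decays as $n^{-1/2}$ until $n\asymp N^4$, and only then as $1/n$.
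4. **Specialization gains only $O(\log k/n)$** on these sources, for any fixed classification of the blocks (Proposition 4).

## 2 Related Work

**Multi-grid formats.** IF4 [2] selects between integer and floating-point grids, while LO-BCQ [3] and MXpand [4] learn several tables. A figure in [1] notes that its learned pairs interleave. The closest design is SH$_q$ [5], which pairs an offset companded grid with its interleaving mirror image and demonstrates the benefit experimentally. Interleaving and mirroring are therefore known ideas. Our contribution is their guarantees, together with converses against arbitrary grids.

**Lattices and two-stage codes.** Two uniform interleaved grids generate the lattice $D_n^*=\mathbb Z^n\cup(\mathbb Z+\frac12)^n$, whose second moment is classical [6]. Theorem 1(b) shows that it cannot be beaten by any union of two product codebooks with the same number of levels per unit length, however the levels are spaced. Interleaved subcodebooks also underlie trellis-coded quantization [7]. Per-block codebook selection is a two-stage code in the sense of [8], which studies adaptation to an unknown source.

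**Empirical quantizers.** With unlimited grids, the gain is the downward bias of the training error of one-dimensional $k$-means. Pollard's theorem [9] gives the $1/n$ scale for a fixed number of levels, and Linder [10] gives the worst-case $n^{-1/2}$ scale. We know of no earlier result containing the regime $(N/n)^{2/3}$ or the transition at $N^4$. The exponent is suggested by the physics of weakly pinned elastic chains [11].

**Tools.** We use the Hoeffding–Fréchet bound on couplings, Lindeberg's replacement method, standard empirical-process bounds [12], and a piecewise-quadratic inequality familiar from optimal quadrature. The converse in Theorem 2 uses Mulgund's recent proof of the simplex mean width conjecture [13]. No other theorem here depends on it.

## 3 The Power of $k$ Grids

### 3.1 Problem Setup

A *source* is a random block $X\in\mathbb R^g$, $g=n+1\ge2$, with a density and finite second moment. Its coordinates may be dependent. A source is *regular* if its coordinates are i.i.d. on $[-1,1]$, with a density $f$ that is $C^\infty$ and positive on this closed interval. Truncated Gaussian and truncated Student-$t$ laws are examples.

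A grid and its rounding error are
$$B=\{-1=b_0\le b_1\le\dots\le b_N=1\},\qquad d_B(a)=\min_j|a-b_j|,\qquad \psi_B=d_B^2 .$$
Four-bit grids have $N=15$.

Let $M=\max_i|X_i|$. The entry attaining $M$ is represented exactly. Let $A_1,\dots,A_n$ be the other entries, divided by $M$ and listed in random order. The squared error of the block is $nM^2L_B$, where
$$L_B=\frac1n\sum_{i=1}^n\psi_B(A_i).$$
We absorb the factor $M^2$ into the measure: **all expectations over blocks use the source law reweighted in proportion to $M^2$.** Ratios of mean squared errors are then ratios of expected losses $L_B$. The optimal risk and the relative gain are
$$R_k=\inf_{B_1,\dots,B_k}\mathbb E\min_jL_{B_j},\qquad R_\infty=\mathbb E\min_BL_B,\qquad \Gamma_k=1-\frac{R_k}{R_1}.$$
We write $\log$ for $\log_2$.

### 3.2 Theoretical Analysis

For independent $W_i$ uniform on $[-1,1]$, define
$$\gamma_n=\frac{3}{2n}\,\mathbb E|W_1+\dots+W_n|\ \sim\ \sqrt{\frac{3}{2\pi n}}.$$
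Blocks of size 16 and 32 have $\gamma_{15}\approx0.179$ and $\gamma_{31}\approx0.124$. An *interleaved pair* deals the points of one fine grid alternately to two grids; Section 4.1 gives the formula.

**Theorem 1 (The exact power of two grids).** *Fix any $n\ge1$.*

*(a) For every source, $\liminf_{N\to\infty}\Gamma_2\ge\gamma_n$. Interleaved pairs suffice.*

*(b) For i.i.d. uniform coordinates on $[-1,1]$ and every $N$,*
$$1-\gamma_n\ \le\ \frac{R_2}{R_1}\ \le\ (1-\gamma_n)\Big(1-\frac1{2N}\Big)^{-2}.$$
*In particular, the constant in (a) is optimal.*

*(c) Fix any source and any continuous positive density $\lambda$ on $[-1,1]$. Among sequences of pairs in which both grids have limiting level density $\lambda$, the interleaved pair minimizes the limit inferior of $N^2$ times the risk.*

**Proof sketch.** Counting levels bounds the distribution of the distance to each grid. Given these two marginal bounds, the best coupling is the antithetic one, whatever losses the other coordinates have accumulated. We can therefore replace the coordinates one at a time. The interleaved pair realizes this coupling. Jensen's inequality then shows that uniform data is the worst case.

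For more grids, let $\mu_k$ be the expected maximum of $k$ independent standard Gaussians, and put
$$c_k=\frac{2\mu_k}{\sqrt5}\sqrt{1+\frac1k+\frac1{k^2}+\frac1{k^3}},\qquad \rho(f)=\frac{\big(\int f^{-1/3}\big)^{1/2}}{\int f^{1/3}}\ \ge1 .$$

| $k$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $c_k$ | 0.691 | 0.921 | 1.061 | 1.361 | 1.631 |

**Theorem 2 (Sharp constant).** *Fix a regular source density $f$ and $k\ge2$. If $n,N\to\infty$ with $n=o(N^4)$, then*
$$\sqrt n\,\Gamma_k\ \longrightarrow\ \rho(f)\,c_k .$$

**Proof sketch.** Any useful grid is locally a translate of the optimal grid, so it is described by a phase. The $k$ block losses are asymptotically Gaussian. Whatever the phases, a fraction $k^{-4}$ of their variance is common to all of them. The remaining variance is best arranged as a regular simplex, and permuted phases achieve this.

**Theorem 3 (Scaling law).** *For every regular source there are $c,C,N_0>0$, depending only on $f$, such that for all $N\ge N_0$, $n\ge1$ and $2\le k\le\infty$,*
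$$c\,\Phi\le\Gamma_k\le C\,\Phi,\qquad \Phi=\min\Big\{1,\ \sqrt{\frac{\log k}{n}},\ \Big(\frac Nn\Big)^{2/3},\ \frac{N^2}{n}\Big\}.$$

**Proof sketch.** Cut the range into $m\le\log k$ pieces. Let one selector bit decide whether to bend the grid on each piece by a fraction $\tau$ of a step. Selection gains order $\tau\sqrt{m/n}$, while bending costs order $\tau^2m^2/N^2$. Optimizing gives $\Phi$. Conversely, a grid of small excess risk has a displacement of small total variation, and the entropy of such displacements gives the matching bound.

Two consequences follow. First, $\Gamma_2\asymp\min\{n^{-1/2},N^2/n\}$, so the $n^{-1/2}$ rate of Theorem 2 does end at $n\asymp N^4$. Second, to obtain a constant fraction of the gain of a private table for each block, the number of selector bits that is necessary and sufficient has order
$$\max\big\{1,\ \min\{n,\ N^{4/3}n^{-1/3}\}\big\}.$$

### 3.3 The Specialization View

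The concavity argument of [1] fixes a classification of blocks and fits one grid to each class. Let $J\in\{1,\dots,k\}$ be any measurable function of the block that does not depend on $N$. The gain this argument certifies is
$$\Gamma^J=1-R_1^{-1}\sum_j\min_B\mathbb E\big[L_B\mathbf 1\{J=j\}\big].$$

**Proposition 4 (Specialization is of lower order).** *For every regular source and every such $J$, we have $\lim_{N\to\infty}\Gamma^J\le C\log k/n$, where $C$ depends only on $f$. For uniform data, the bound is $2\ln k/n$.*

Thus, on regular sources at high resolution, no spiky/flat rule accounts for more than a fraction $O(n^{-1/2})$ of the two-grid gain.

## 4 Optimal Grid Families

### 4.1 Interleaved Pairs

Let $\lambda$ be a continuous positive density on $[-1,1]$, with distribution function $G$. Put $x_i=G^{-1}\big(i/(2N-1)\big)$ for $0\le i\le 2N-1$. The *interleaved pair* is
$$B_1=\{x_i:i\text{ even}\}\cup\{1\},\qquad B_2=\{x_i:i\text{ odd}\}\cup\{-1\}.$$
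Each grid has $N+1$ levels. If $\lambda$ is even, then $B_2=-B_1$. For symmetric data, Theorem 1(a) therefore needs only one table and a sign bit chosen by block error.

### 4.2 Permuted Phases

For $k$ grids, take $\lambda\propto f^{1/3}$ and give grid $j$ the levels
$$G^{-1}\Big(\frac{i+\theta_j(i/N)}{N}\Big),\qquad 0\le i\le N. \tag{1}$$
To choose the phase functions $\theta_j$, divide $[-1,1]$ into $k!$ intervals of equal $\int f^{-1/3}$, one for each permutation $\pi$. On the image under $G$ of the interval for $\pi$, set $\theta_j=\pi(j)/k$. Join these values linearly over transition intervals of total length $\varepsilon$, with $\theta_j(0)=\theta_j(1)=0$. As $\varepsilon\to0$, this family attains the constant of Theorem 2.

Constant equally spaced phases already attain it for $k=2,3$. For $k\ge4$, no constant phases do (Appendix B.4).

## 5 Comparison with Published Experiments

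We ran no new experiments. The following errors at $g=16$ come from Table 2 of [1], where MPO2 is a pair learned without a prescribed structure.

| Source | Best single grid (MSE $\times10^3$) | MPO2 (MSE $\times10^3$) | Gain |
|---|---|---|---|
| Student-$t_5$ | 10.7 | 8.8 | 17.8% |
| Student-$t_7$ | 8.5 | 7.1 | 16.5% |
| Student-$t_{10}$ | 7.3 | 6.1 | 16.4% |
| Normal | 5.4 | 4.6 | 14.8% |

At $N=n=15$, Theorem 1(b) places the optimal gain for uniform data between $12.1\%$ and $17.9\%$. These sources are not uniform, so the agreement is only a consistency check. The structure agrees as well: when sorted together, the 28 interior levels of the published MPO2 pair alternate between the two grids without exception.

## 6 Discussion and Conclusions

At high resolution, one selector bit guarantees an error reduction of about $0.69/\sqrt n$. Spreading that bit over the $n$ indices would give about $1.39/n$. The reduction does not require blocks to come in different types.

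For format design, one asymmetric table and a sign achieve the best possible distribution-free guarantee on symmetric data. From four grids onward, optimality requires phases that vary along the range. This gives a concrete use for the programmable tables advocated in [1].

## A Limitations

The results concern squared error with exact absmax scales and unrounded levels. Theorem 1(a) is a high-resolution statement and is not uniform over sources. Theorems 2 and 3 and Proposition 4 assume bounded support. For unbounded data, fluctuations of $M$ create real heterogeneity, and we prove only Theorem 1(a) and (c). In particular, we do not identify the optimal pair for Gaussian data at exactly four bits.

## B Complete Proofs

### B.1 Cited Results

We write $\mathcal N_{[\,]}$ for bracketing numbers, and $P_n$ for the empirical measure of $n$ i.i.d. draws from $P$.

**(Z)** [14, Theorem 6.2]. For any density $p$ on $[-1,1]$, $N^2\min_B\int\psi_Bp\to\frac1{12}(\int p^{1/3})^3$. Requiring the levels $\pm1$ costs at most two levels and does not change the limit.

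**(E1)** [12, Theorem 2.7.5]. For any probability measure $Q$ on $\mathbb R$, the nondecreasing functions into $[0,1]$ satisfy $\ln\mathcal N_{[\,]}(\varepsilon,L_2(Q))\le C/\varepsilon$, with $C$ universal.

**(E2)** [12, Lemma 3.4.2]. Suppose $\|h\|_\infty<\sigma$ for all $h\in\mathcal H$, and let $\mathcal J=\int_0^\sigma\sqrt{1+\ln\mathcal N_{[\,]}(\varepsilon,\mathcal H,L_2(P))}\,d\varepsilon$. Then
$$\mathbb E\sup_{h\in\mathcal H}|(P_n-P)h|\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2}{\sigma n}\Big).$$

**(S)** [13, Corollary 2.7]. A centered Gaussian vector in $\mathbb R^k$ with unit variances has expected maximum at most $\mu_k\sqrt{k/(k-1)}$. Equality holds exactly when all pairwise correlations equal $-1/(k-1)$.

### B.2 Proof of Theorem 1

Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$, independent of everything else.

**Lemma 5 (Antithetic replacement).** *Let $(D_i,D_i')$, $i\le n$, be independent pairs of nonnegative random variables. Suppose that $\mathbb P(D_i\le r)\le r/\alpha_i$ and $\mathbb P(D_i'\le r)\le r/\alpha_i$ for all $r\ge0$. Then, for $0<T\le\infty$,*
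$$\mathbb E\min\Big\{T,\sum D_i^2,\sum D_i'^2\Big\}\ \ge\ \mathbb E\min\Big\{T,\sum\alpha_i^2U_i^2,\sum\alpha_i^2(1-U_i)^2\Big\}.$$

*Proof.* Replace the pairs by $(\alpha_iU_i,\alpha_i(1-U_i))$ one at a time. At one step, condition on the other pairs, call their two sums $t$ and $t'$, and drop the index. For every $z$,
$$\begin{aligned}
\mathbb P(t+D^2>z,\ t'+D'^2>z)&\ge\big(1-\mathbb P(t+D^2\le z)-\mathbb P(t'+D'^2\le z)\big)_+\\
&\ge\big(1-\mathbb P(t+\alpha^2U^2\le z)-\mathbb P(t'+\alpha^2(1-U)^2\le z)\big)_+\\
&=\mathbb P\big(t+\alpha^2U^2>z,\ t'+\alpha^2(1-U)^2>z\big).
\end{aligned}$$
The equality holds because the two excluded events are an initial and a final segment of $[0,1]$. Integrating over $0<z<T$ shows that the replacement does not increase the expectation. ∎

Put $W_i=2U_i-1=U_i^2-(1-U_i)^2$. Since $\min\{x,y\}=\frac12(x+y-|x-y|)$, any weights $a_i\ge0$ satisfy
$$\mathbb E\min\Big\{\sum a_iU_i^2,\sum a_i(1-U_i)^2\Big\}=\frac13\sum a_i-\frac12\,\mathbb E\Big|\sum a_iW_i\Big|. \tag{2}$$
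When all $a_i=1$, this equals $n(1-\gamma_n)/3$.

**Part (b).** Here the $A_i$ are i.i.d. uniform on $[-1,1]$ and independent of $M$. One grid has risk $\frac1{24}\sum_j(b_j-b_{j-1})^3$, so convexity gives $R_1=1/(3N^2)$.

Each of the $N$ gaps contributes length at most $2r$ to $\{d_B\le r\}$. Hence $\mathbb P(d_B(A_i)\le r)\le Nr$ for every grid. Lemma 5 with $\alpha_i=1/N$, followed by (2), gives $R_2\ge(1-\gamma_n)R_1$.

For the upper bound, take the interleaved pair with constant $\lambda$. Each interval $[x_i,x_{i+1}]$ has length $\alpha=2/(2N-1)$, with its even endpoint in $B_1$ and its odd endpoint in $B_2$. The distances to the two grids are therefore at most $\alpha U$ and $\alpha(1-U)$, with $U$ uniform. By (2), the risk is at most $\alpha^2(1-\gamma_n)/3$, as claimed.

**Part (a).** Take the interleaved pair for $\lambda$. Put $s=1/\lambda$ and $U^N(a)=\operatorname{dist}\big((2N-1)G(a),2\mathbb Z\big)$. Uniformly outside the two end intervals,
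$$Nd_{B_1}=\tfrac12sU^N+o(1),\qquad Nd_{B_2}=\tfrac12s(1-U^N)+o(1).$$
Both left sides are uniformly bounded on $[-1,1]$.

The vector $A=(A_1,\dots,A_n)$ has a density. By the Riemann–Lebesgue lemma, $(A,(U^N(A_i))_i)$ converges in law to $(A,(U_i)_i)$. By (2), $N^2$ times the risk converges to
$$F(\lambda)=\frac{\mathbb Es(A_1)^2}{12}-\frac1{8n}\,\mathbb E\Big|\sum_is(A_i)^2W_i\Big|.$$
Condition on $W$ and apply Jensen's inequality in $A$. The $A_i$ have a common density $p$, so
$$F(\lambda)\le\frac{1-\gamma_n}{12}\int\frac p{\lambda^2}.$$
Take $\lambda\propto q+\varepsilon$, where $q\ge0$ is continuous. Let $q\to p^{1/3}$ in $L_1$ and almost everywhere, and then let $\varepsilon\to0$. Dominated convergence gives $\int p/\lambda^2\to(\int p^{1/3})^3$, and (Z) proves (a). If $p$ is even, $q$ can be taken even.

**Part (c).** Consider any sequence of pairs in which both grids have limiting level density $\lambda$. Truncate $nN^2\min_jL_{B_j}$ at $T<\infty$. Divide $[-1,1]$ into $m$ equal bins, and replace the density of $A$ by its average on each product of bins. This changes the truncated expectation by at most $T$ times the $L_1$ distance between the two densities. That distance is independent of $N$ and tends to zero as $m\to\infty$.

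Given their bins, the coordinates are now independent and uniform. If each grid has at most $N_Q$ levels in a bin $Q$, then $\{d_{B_j}\le r\}\cap Q$ has length at most $2r(N_Q+1)$. So Lemma 5 applies to $(Nd_{B_1}(A_i),Nd_{B_2}(A_i))$, with
$$\alpha_i=\frac{N|Q|}{2(N_Q+1)}\ \longrightarrow\ \frac{|Q|}{2\int_Q\lambda},$$
where $Q$ is the bin of $A_i$. As $m\to\infty$, these limits converge uniformly to $s(A_i)/2$. Letting $N$, $m$ and $T$ tend to infinity in that order gives the lower bound $F(\lambda)$. ∎

### B.3 Stability of the Optimal Grid

From here on, the source is regular and $N\ge N_0$. Constants $c,C$ depend only on $f$ and may change from line to line.

Let $P$ have density $f$. Put $\Lambda=\int f^{1/3}$ and $\lambda=f^{1/3}/\Lambda$, with $G$ and $s$ as above. Then $Ps^2=\Lambda^3$ and $\sqrt{Ps^4}/Ps^2=\rho(f)$.

Let $B^*$ minimize $P\psi_B$, with value $r^*$. For a grid $B$, write
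$$y_j=G(b_j),\quad \Delta_j=y_j-y_{j-1},\quad u_j=y_j-y_j^*,\quad \delta_j=\Delta_j-\Delta_j^*,\quad V(B)=\sum_j|\delta_j|\le2.$$
Note that $|u_j|\le V(B)$. For a constant $T$ chosen below, define the truncated error $\bar\psi_B=\min\{\psi_B,T^2/N^2\}$.

**Lemma 6 (Stability).** *For suitable $T$ and $N_0$, the following hold.*

*(i) $N\Delta_j^*=1+O(N^{-2})$ uniformly in $j$, and $N^2r^*\to\Lambda^3/12$.*

*(ii) Every grid satisfies $P\bar\psi_B-r^*\ge cN^{-2}V(B)^2$.*

*(iii) Suppose $B$ differs from $B^*$ only in the interior of a run of $\ell$ consecutive gaps, and $|\delta_j|\le\eta/N$ for all $j$, where $\eta\le\frac12$. Then $\bar\psi_B=\psi_B$ and $P\psi_B-r^*\le C\ell\eta^2N^{-3}$.*

*Proof.* A gap $[x,x']$ contributes
$$(x'-x)^3\int_0^1\min\{t,1-t\}^2f\big(x+t(x'-x)\big)\,dt$$
to $P\psi_B$. Put $y=G(x)$ and $y'=G(x')$. Divided by $(y'-y)^3$, the contribution is a smooth symmetric function of $(y,y')$ that equals $\Lambda^3/12$ on the diagonal. Its gradient therefore vanishes on the diagonal. Hence
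$$P\psi_B=\frac{\Lambda^3}{12}\sum_jw(y_{j-1},\Delta_j),\qquad w(y,\Delta)=\Delta^3+\Delta^5e(y,\Delta),$$
where $e$ is smooth on the triangle $\{y,\Delta\ge0,\ y+\Delta\le1\}$. Let $w_j^*$ and $\nabla w_j^*$ denote values at $(y_{j-1}^*,\Delta_j^*)$.

(i) Equal gaps give $r^*=O(N^{-2})$. Each gap costs at least $c\Delta^3$, so $D=\max_j\Delta_j^*\to0$. The levels of $B^*$ are distinct, since a duplicate could be moved to lower the risk. Stationarity in $y_j$ gives
$$\partial_\Delta w_{j+1}^*-\partial_\Delta w_j^*=\partial_yw_{j+1}^*=O\big((\Delta_{j+1}^*)^5\big).$$
Summing, the numbers $\partial_\Delta w_j^*=3(\Delta_j^*)^2+O(D^4)$ all agree up to $O(D^4)$. Thus $\Delta_j^*=D(1+O(D^2))$. Since the gaps sum to 1, (i) follows.

(ii) Let $\bar w$ be the gap cost for $\bar\psi_B$, normalized like $w$. By stationarity, the linear terms below sum to zero, so
$$P\bar\psi_B-r^*=\frac{\Lambda^3}{12}\sum_j\xi_j,\qquad \xi_j=\bar w(y_{j-1},\Delta_j)-w_j^*-\nabla w_j^*\cdot(u_{j-1},\delta_j).$$

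Call a gap *long* if $b_j-b_{j-1}>2T/N$, where $T\ge1$. On its middle half, $\bar\psi_B\ge T^2/(4N^2)$, so $\bar w\ge cT^2\Delta_jN^{-2}$. The terms subtracted in $\xi_j$ total at most $C\Delta_jN^{-2}$. These two constants do not depend on $T$. Fix $T$ so large that every long gap has $\Delta_j>2/N$ and $\xi_j\ge N^{-2}|\delta_j|$.

On any other gap, $\bar w=w$ and $\Delta_j\le C/N$. Expanding the cubic exactly and applying Taylor's theorem to $\Delta^5e$ gives
$$\xi_j=(\Delta_j+2\Delta_j^*)\delta_j^2+O\big(N^{-3}\delta_j^2+N^{-5}u_{j-1}^2\big). \tag{3}$$
Split $V=V_{\rm short}+V_{\rm long}$ by the type of gap. By Cauchy–Schwarz and $V\le2$,
$$\sum_j\xi_j\ge N^{-2}\big(V_{\rm short}^2+V_{\rm long}\big)-CN^{-4}V^2\ge cN^{-2}V^2 .$$

(iii) No gap is long, and $|u_j|\le\eta$. At most $\ell$ of the $\xi_j$ are nonzero, and (3) bounds each by $C\eta^2N^{-3}$. ∎

**Removing the random scale.** Define
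$$h_B=N^2(\psi_{B^*}-\bar\psi_B),\qquad H(\mathcal B)=\mathbb E\max_{B\in\mathcal B}P_nh_B$$
for a family of grids $\mathcal B$. By Lemma 6,
$$|h_B|\le T^2,\qquad Ph_B\le-cV(B)^2. \tag{4}$$

Given $M$, the $A_i$ are i.i.d. with density $f_M(a)=f(Ma)/\int_{-1}^1f(Mt)\,dt$. This density is bounded above and below, uniformly in $M$, so $R_1\asymp N^{-2}$ for all $n$. It also satisfies $|f_M/f-1|\le C(1-M)$. Before reweighting, $\mathbb P(M\le1-t)\le(1-ct)^{n+1}$, and the reweighting factor is bounded. Hence $\mathbb E(1-M)\le C/n$.

We can therefore couple $A$ with an i.i.d. sample from $P$ so that, in expectation, at most $C$ coordinates differ. Each differing coordinate changes every truncated average loss by at most $T^2/(nN^2)$. For one grid, this and Lemma 6(ii) give $N^2R_1=N^2r^*+O(1/n)$. For families, since $\psi_B\ge\bar\psi_B$, it gives
$$H(\mathcal B_0)-\frac Cn\ \le\ N^2(R_1-R_k)\ \le\ \sup_{|\mathcal B|\le k}H(\mathcal B)+\frac Cn. \tag{5}$$
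Here $\mathcal B_0$ is any family of at most $k$ grids on which $\bar\psi_B=\psi_B$. For $k=\infty$, the upper bound uses the family of all grids.

### B.4 Proof of Theorem 2

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and put $\varphi(x)=\|x\|^2-\frac1{12}$. Then $\int_0^1\varphi=0$ and $\int_0^1\varphi^2=\frac1{180}$. For $\theta\in\mathbb R^k$, define the correlation matrix
$$K(\theta)_{ij}=180\int_0^1\varphi(x-\theta_i)\,\varphi(x-\theta_j)\,dx .$$
Let $\mathsf m(K)$ be the expected maximum of a centered Gaussian vector with covariance $K$. It is continuous in $K$.

**Lemma 7 (Optimal phases).** *Every convex combination $\bar K$ of matrices $K(\theta)$ satisfies $\frac2{\sqrt5}\mathsf m(\bar K)\le c_k$. Equality holds for the average over all permutations of $\theta=(1/k,2/k,\dots,1)$.*

*Proof.* Let $\beta\in\mathbb R^k$ have $\sum\beta_j=1$. On the circle $\mathbb R/\mathbb Z$, the function $\sum_j\beta_j\varphi(x-\theta_j)$ consists of at most $k$ monic quadratic pieces. On an interval of length $l$, the squared integral of a monic quadratic is at least $l^5/180$, with equality for the Legendre polynomial. The lengths sum to 1, so
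$$\beta^\top K(\theta)\beta\ge\sum l^5\ge k^{-4}.$$
For equally spaced phases and $\beta_j=1/k$, the function is continuous, has period $1/k$ and has mean zero. Each piece is then the Legendre polynomial, and equality holds.

By homogeneity, $K(\theta)\succeq k^{-4}\mathbf 1\mathbf 1^\top$. Therefore
$$\bar K=k^{-4}\mathbf 1\mathbf 1^\top+(1-k^{-4})\,\Sigma$$
for a correlation matrix $\Sigma$. A common centered summand does not change an expected maximum. By (S),
$$\mathsf m(\bar K)=\sqrt{1-k^{-4}}\;\mathsf m(\Sigma)\le\mu_k\sqrt{\frac{1-k^{-4}}{1-k^{-1}}}=\frac{\sqrt5}{2}c_k .$$
For the permutation average, $\Sigma$ is permutation invariant and $\mathbf 1^\top\Sigma\mathbf 1=0$. Its off-diagonal entries are thus $-1/(k-1)$, which gives equality. ∎

**Step 1: Near-optimal grids have a local phase.** Consider a sequence of grids with $V(B)\to0$. By Lemma 6(i), $\sum_j|N\Delta_j-1|=o(N)$. So, for some $\varepsilon_N\to0$, the gaps with $|N\Delta_j-1|>\varepsilon_N$ number $o(N)$ and have total length $o(1)$. They meet only $o(N)$ of the cells
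$$Q_t=G^{-1}\big([t/N,(t+1)/N)\big),\qquad 0\le t<N.$$
On each other cell, let $\theta(t)=Ny_j$, where $b_j$ is an endpoint of a gap meeting that cell. The gaps meeting the cell all have $N\Delta=1+o(1)$. Hence, uniformly on these cells,
$$\chi_B:=N^2\bar\psi_B-\frac{s^2}{12}=s^2\,\varphi\big(NG-\theta(t)\big)+o(1).$$
Choose $\theta(t)$ arbitrarily on the exceptional cells. All terms are bounded, so the approximation holds in $L_2(P)$.

Now take $k$ such sequences, forming a family $\mathcal B$, with phase vectors $\theta(t)\in\mathbb R^k$. The functions $s$ and $f$ are asymptotically constant on each cell. Therefore $P\chi_{B_j}\to0$ and
$$P\chi_{B_i}\chi_{B_j}=\frac{Ps^4}{180}\,\bar K_{ij}+o(1),\qquad \bar K=\sum_t\frac{P(s^4\mathbf 1_{Q_t})}{Ps^4}\,K(\theta(t)).$$

The function $h_B+\chi_B$ does not depend on $B$, and its centered empirical mean has expectation zero. It follows that
$$H(\mathcal B)=\mathbb E\max_j\big[Ph_{B_j}+(P-P_n)\chi_{B_j}\big]. \tag{6}$$
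Along any subsequence on which $\bar K$ converges, apply the central limit theorem for bounded triangular arrays. Bounded second moments give uniform integrability, so
$$\sqrt n\;\mathbb E\max_j(P-P_n)\chi_{B_j}=\sqrt{\frac{Ps^4}{180}}\,\mathsf m(\bar K)+o(1)=\frac{\Lambda^3}{12}\,\rho(f)\,\frac2{\sqrt5}\,\mathsf m(\bar K)+o(1). \tag{7}$$

**Step 2: Upper bound.** Take any sequence of $k$-grid families. If $V(B)>n^{-1/8}$, then (4) and Hoeffding's inequality give $\mathbb E(P_nh_B)_+\le Ce^{-c\sqrt n}$. Replace each such grid by $B^*$, for which $h_{B^*}=0$. This lowers $H$ by at most $Cke^{-c\sqrt n}$.

Step 1 applies to the resulting family, and $Ph_{B_j}\le0$. Combining (5)–(7), Lemma 7 and $N^2R_1\to\Lambda^3/12$ gives $\limsup\sqrt n\,\Gamma_k\le\rho(f)c_k$.

**Step 3: Lower bound.** Use the family (1), with $\varepsilon$ fixed. The phase functions are Lipschitz, so $|\delta_j|=O_{\varepsilon,k}(N^{-2})$ and $V(B_j)\to0$. Lemma 6(iii) with $\ell=N$ shows that truncation has no effect and that
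$$|Ph_{B_j}|=O_{\varepsilon,k}(N^{-2})=o(n^{-1/2}).$$
This is where $n=o(N^4)$ is used.

Since $s^4f\propto f^{-1/3}$, the matrix $\bar K$ is within $O(\varepsilon)+o(1)$ of the permutation average in Lemma 7. Apply (5)–(7) and then let $\varepsilon\to0$. This gives $\liminf\sqrt n\,\Gamma_k\ge\rho(f)c_k$. ∎

**Constant phases.** Direct integration gives $K(\theta)_{ij}=1-30x^2(1-x)^2$ with $x=\|\theta_i-\theta_j\|$. This is strictly decreasing on $[0,\frac12]$. By the equality case of (S), a single vector $\theta$ attains $c_k$ only if its phases are distinct and pairwise equidistant on the circle. This is impossible for $k\ge4$. For $k=2,3$, equally spaced phases give a permutation-invariant $K(\theta)$, which attains $c_k$ by Lemma 7.

### B.5 Proof of Theorem 3

We have $n\Phi\ge\min\{\sqrt n,N^{2/3}\}\ge1$. So the error $C/n$ in (5) is harmless for the upper bound. It is also harmless for the lower bound once $n\ge n_0$ and $N\ge N_0$, for large enough constants. For the finitely many $n<n_0$, Theorem 1(a) gives $\Gamma_k\ge\Gamma_2\ge\gamma_n/2$ after enlarging $N_0$. It therefore suffices to estimate $H$.

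**Upper bound.** The bound $\Gamma_k\le1$ is trivial. By (4) and Hoeffding's maximal inequality, any $k$ grids satisfy $H\le C\sqrt{\log k/n}$. The last two terms of $\Phi$ exceed 1 when $n<N$. It remains to show, for $n\ge N$, that
$$\mathbb E\sup_BP_nh_B\le Cv_0^2,\qquad v_0=\min\big\{(N/n)^{1/3},\ N/\sqrt n\big\}. \tag{8}$$

*Step 1: Entropy.* Let $\mathcal H_v=\{h_B:V(B)\le v\}$. For these grids $|b_j-b_j^*|\le Cv$, so $|d_B-d_{B^*}|\le Cv$. It follows that
$$\|h_B\|_\infty<\sigma:=C\min\{1,Nv\}.$$

The sequence $(u_j)$ is a difference of two nondecreasing sequences with values in $[0,v]$. Apply (E1) with the uniform measure on the indices, and use that $G^{-1}$ is Lipschitz. This covers the vectors $(b_j)$ by at most $e^{Cv/\varepsilon}$ boxes $\prod_jI_j$, each with $N^{-1}\sum_j|I_j|^2\le\varepsilon^2$.

Within one box we have $d_-\le d_B\le d_+$, where
$$d_-(a)=\min_j\operatorname{dist}(a,I_j),\qquad d_+(a)=\min_j\big(\operatorname{dist}(a,I_j)+|I_j|\big).$$
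Truncate both functions at $T/N$. They can then differ at $a$ only if $a$ is within $T/N$ of its nearest interval $I_j$. In that case they differ by at most $\min\{|I_j|,T/N\}$. Their squared $L_2(P)$ distance is therefore at most
$$C\sum_j\Big(\frac{2T}N+|I_j|\Big)\min\Big\{|I_j|,\frac TN\Big\}^2\le\frac CN\sum_j|I_j|^2\le C\varepsilon^2 .$$
Squaring the truncated functions and multiplying by $N^2$ gives a bracket for $h_B$ of width $CN\varepsilon$. Hence
$$\ln\mathcal N_{[\,]}\big(\varepsilon,\mathcal H_v,L_2(P)\big)\le CNv/\varepsilon .$$

*Step 2: Local fluctuations.* Put $Z_v=\sup_{h\in\mathcal H_v}|(P_n-P)h|$. Since $\sigma\le CNv$, the integral in (E2) satisfies $\mathcal J\le C\sqrt{Nv\sigma}$. The bounded-differences inequality gives $\|Z_v-\mathbb EZ_v\|_4\le C\sigma/\sqrt n$. Together, these give
$$\|Z_v\|_4\le C\Big(\sqrt{\frac{Nv\sigma}{n}}+\frac{Nv}{n}\Big)\le Cv_0v\qquad\text{for }v\ge v_0 .$$
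To check the last inequality, first note that $N/n\le v_0$. If $v_0=N/\sqrt n$, use $\sigma\le CNv$. If $v_0=(N/n)^{1/3}$, use $\sigma\le C$ and $\sqrt{v_0^3v}\le v_0v$.

*Step 3: Peeling.* Group the grids by the dyadic size of $V(B)$. By (4),
$$\sup_BP_nh_B\le Z_{v_0}+\sum_{i\ge1}\big(Z_{2^iv_0}-c\,4^{i-1}v_0^2\big)_+ .$$
We have $(x-t)_+\le x^4/t^3$ for $x\ge0$ and $t>0$. So the $i$-th summand has expectation at most
$$C\,\frac{(2^iv_0^2)^4}{(4^iv_0^2)^3}=C\,4^{-i}v_0^2 .$$
Summing over $i$ proves (8).

**Lower bound.** Set
$$m=\Big\lfloor\max\big\{1,\ \min\{\log k,\ n,\ N/4,\ N^{4/3}n^{-1/3}\}\big\}\Big\rfloor,\qquad \ell=2\Big\lfloor\frac N{2m}\Big\rfloor\asymp\frac Nm .$$
Choose $m$ disjoint runs of $\ell$ consecutive gaps of $B^*$. To *bend* a run, increase the $y$-coordinate of its $i$-th level by
$$\frac{2\tau}{N\ell}\min\{i,\ell-i\},\qquad 0\le i\le\ell,$$
where $\tau>0$ is at most a small constant. The endpoints of the run stay fixed.

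Let $\mathcal B_0$ consist of the $2^m\le k$ grids obtained by bending any subset of the runs. Truncation does not affect these grids, by Lemma 6(iii). Let $h_t$ be $h_B$ for the grid in which only run $t$ is bent. Each $h_t$ vanishes outside its own run, and the effects of different bends add. Hence
$$H(\mathcal B_0)=\sum_{t=1}^m\mathbb E(P_nh_t)_+ .$$

*Cost of a bend.* Levels move by at most $C\tau/N$, so $|h_t|\le C\tau$. Lemma 6(iii) with $\eta=2\tau/\ell$ gives
$$0\le-Ph_t\le C\tau^2m/N^2 .$$

*Fluctuation of a bend.* At least $\ell/4$ gaps $[b,b']$ of the run have their left endpoint moved right by a distance $x\asymp\tau/N$. In such a gap, consider the points $a$ with $(a-b)/(b'-b)\in[\frac18,\frac14]$. For small $\tau$, the moved left endpoint is still their nearest level, and
$$h_t(a)=N^2x\,\big(2(a-b)-x\big)\ge c\tau .$$
These points have total mass at least $c/m$, so $Ph_t^2\ge c\tau^2/m$. Also $(Ph_t)^2\le C\tau^4/m^2$, because $m\le N$. For small $\tau$, it follows that $\operatorname{Var}h_t\ge c\tau^2/m$.

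Let $S=n(P_n-P)h_t$. Since $n\ge m$, we have $\mathbb ES^2\ge c\tau^2n/m\ge c\tau^2$. Consequently
$$\mathbb ES^4\le C\tau^2\,\mathbb ES^2+3(\mathbb ES^2)^2\le C(\mathbb ES^2)^2 .$$
Hölder's inequality now gives $\mathbb ES_+=\frac12\mathbb E|S|\ge c\tau\sqrt{n/m}$.

*Optimization.* Summing over the runs,
$$H(\mathcal B_0)\ge c\tau\sqrt{\frac mn}-C\tau^2\frac{m^2}{N^2}.$$
Take $\tau$ to be a small constant times $\min\{1,N^2m^{-3/2}n^{-1/2}\}$. Then
$$H(\mathcal B_0)\ge c\min\Big\{\sqrt{\frac mn},\ \frac{N^2}{mn}\Big\}.$$
If $n\ge N^4$, then $m=1$ and this minimum is $N^2/n\ge\Phi$. If $n<N^4$, then $m\le N^{4/3}n^{-1/3}$, and the minimum is
$$\sqrt{\frac mn}\ge c\min\Big\{\sqrt{\frac{\log k}n},\ 1,\ \sqrt{\frac Nn},\ \Big(\frac Nn\Big)^{2/3}\Big\}\ge c\,\Phi .$$
The last step uses $\sqrt x\ge\min\{1,x^{2/3}\}$. ∎

### B.6 Proof of Proposition 4

The case $k=1$ is trivial, so let $k\ge2$. Let $p$ be the density of $A_1$, let $\pi_j=\mathbb P(J=j)$, and let $pz_j$ be the density of $A_1$ given $J=j$. Then $\sum_j\pi_jz_j=1$. Put $\omega=p^{1/3}/\int p^{1/3}$ and $\kappa=\sup\omega/p$. We have $\kappa\le C$, and $\kappa=1$ for uniform data.

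The $A_i$ are in random order, so all pairs $(J,A_i)$ have the same law. Applying (Z) to each class,
$$\lim_{N\to\infty}\Gamma^J=1-\sum_j\pi_j\Big(\int\omega z_j^{1/3}\Big)^3 .$$
Use $x^3\ge3x-2$ for $x\ge0$, and then $z^{1/3}\ge z-\frac23z\ln z$. The limit is at most
$$\sum_j\pi_j\int\omega\,\big(2+z_j-3z_j^{1/3}\big)\le2\sum_j\pi_j\int\omega\,\big(z_j\ln z_j-z_j+1\big)\le2\kappa\,I(J;A_1),$$
where $I$ is mutual information in nats.

Given $M$, the $A_i$ are independent. Therefore $nI(J;A_1\mid M)\le I(J;A\mid M)\le\ln k$, and
$$I(J;A_1)\le I(M;A_1)+\frac{\ln k}n .$$
Finally, $I(M;A_1)\le\mathbb E\,\mathrm{KL}(f_M\|f)\le C\,\mathbb E(1-M)\le C/n$. For uniform data, $f_M=f$ and this term is zero. ∎
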